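\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\Yh}{\hat{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{tv}}}
\newcommand{\Dtv}{D_{\mathrm{tv}}}
\newcommand{\Dem}{D_{\mathrm{em}}}
\newcommand{\eodds}{\varepsilon_{\mathrm{odds}}}
\newcommand{\etrack}{\varepsilon_{\mathrm{track}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{definition}{Definition}
\newtheorem{worldview}{Worldview}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Avoiding Disparity Amplification without WYSIWYG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yeom and Tschantz proved that \emph{equalized odds} prevents \emph{disparity amplification} and accepts a perfect predictor, provided that the observed label equals the construct of interest.
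We determine all worldviews under which this conclusion holds.
It holds if and only if the protected attribute is independent of the construct given the label, and of the label given the construct.
For models that do not track the measurement error, the first condition alone is necessary and sufficient.
The proof rests on a sharp bound on output disparity that applies to arbitrary noisy or biased labels.
We use the bound to extend the guarantee against amplification to several kinds of measurement error.
Under Gaussian error, for example, it holds for all groups and noise levels exactly when the density of the construct is log-concave.
Finally, we settle a question of Yeom and Tschantz by proving that no empirical test corresponds to their hybrid worldview for numerical constructs, and we give a test that works once a classical error model is added.
\end{abstract}

\section{Introduction}

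A fairness audit compares the output of a model with a recorded label, such as a grade or a performance review.
The label stands in for a \emph{construct}, such as ability, that the auditor cannot see.
What the audit says about the construct therefore depends on a \emph{worldview}, an assumption that links the two~\cite{friedler}.

Yeom and Tschantz~\cite{yt} made this dependence precise.
In their general definition, a model \emph{amplifies disparity} if the gap between its outputs on two groups exceeds the gap in the construct, multiplied by the sensitivity of the model to the construct.
A worldview \emph{motivates} a test if, under that worldview, the test rules out amplification and accepts a model that predicts the construct perfectly.
Their central result on equalized odds~\cite[Theorems 4 and 13]{yt} is that this test is motivated by the What You See Is What You Get (WYSIWYG) worldview, in which label and construct are equal.
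They also show that the guarantee can fail otherwise~\cite[Theorem 5]{yt}.
As real labels always contain some error, an auditor needs to know which errors are harmful.

Our main result, Theorem~\ref{thm:motivate}, replaces WYSIWYG with a necessary and sufficient condition.
Equalized odds is motivated exactly when neither the label nor the construct adds information about the protected attribute once the other is known.
We also consider \emph{error-blind} models, whose output is independent of the label given the construct.
For these, it is necessary and sufficient that the construct add no such information to the label.
The construct may take values in any complete separable metric space, and the output need not be binary.

Behind this result is a quantitative one.
Suppose that we replace each person's construct with that of a random person who has the same label.
We show that equalized odds controls an error-blind model through the disparity in this \emph{imputed construct}, and that under an overlap condition no smaller quantity will do (Theorem~\ref{thm:bound}).
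The test thus prevents amplification precisely when imputation does not move the groups apart.
Imputation never does so if the construct is categorical and the error treats the groups alike.
For numerical constructs the answer is more delicate.
Single-peaked error is harmless when the groups have a monotone likelihood ratio.
Without that ordering, even independent Gaussian error can allow amplification by an arbitrarily large factor, and log-concavity of the construct is the exact condition that protects every pair of groups at every noise level.

We then turn to the $\alpha$-Hybrid worldview of Yeom and Tschantz, in which a fraction $\alpha$ of the observed disparity is real.
They ask for a corresponding test for numerical constructs~\cite[Section 9]{yt}.
We prove that there is none when $\alpha>0$.
A test does exist if the error consists of a group shift and uncorrelated noise of known variance.

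\section{Related Work}

The closest work is that of Yeom and Tschantz~\cite{yt}, whose criterion and notion of motivation we adopt.
They build on the worldviews of Friedler et al.~\cite{friedler} and the equalized odds test of Hardt et al.~\cite{hardt}.
Earlier, Dwork et al.~\cite{dwork} related the worst parity gap of a Lipschitz classifier to the earthmover distance, and our use of duality follows theirs.
Later work examines the moral basis of worldviews~\cite{hertweck} and their interaction with label and selection bias~\cite{favier}.
Zhao and Gordon~\cite{zhao} and Bargh et al.~\cite{bargh} relate parity to the base rates of the observed label.
We know of no earlier characterization of the worldviews under which equalized odds meets the criterion of~\cite{yt}.

A separate line of work asks how far a fairness metric computed from a proxy can be from its true value~\cite{fogliato,prost,fawkes}.
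In psychometrics, Meredith and Millsap~\cite{meredith} showed that conditioning on an observed score does not in general substitute for conditioning on a latent trait, and they identified sufficiency of the score as a condition under which it does.
Our two conditional independence assumptions are familiar from that literature.
Our question differs in that a model can violate equalized odds with respect to the construct and still amplify no disparity.

In causal inference, Ogburn and VanderWeele~\cite{ogburn} and Zhang and Lee~\cite{zhang} give conditions under which adjusting for a noisy confounder reduces bias.
These results suggested the monotonicity assumption in Section~\ref{sec:ordered}.
They concern the direction of a bias for monotone outcome regressions, whereas we bound the size of a disparity for models that need not be monotone.

Finally, passing from the construct to the imputed construct is one round of Gibbs sampling.
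With Gaussian error it is the proximal sampler, which is known to contract Wasserstein distance for log-concave targets~\cite{lee,chen}.
One direction of Theorem~\ref{thm:gauss} is an application of this phenomenon.
The other is an analogue of the converse that von Renesse and Sturm~\cite{renesse} proved for heat flow.

\section{Notation}

As in~\cite{yt}, $Y'$ is the construct, $Y$ is the observed label, $\Yh$ is the output of the model, and $Z\in\{0,1\}$ is the protected attribute.
Both groups have positive probability, and we write $\tau=\Var(Z)$.
The construct lies in a complete separable metric space with metric $d$ and has a finite first moment.
A \emph{categorical} construct has finitely many values and the metric $d(u,v)=\ind(u\ne v)$.
The label and the output lie in standard Borel spaces.

A \emph{world} is a joint distribution of $(Y',Y,Z)$, and a \emph{worldview} is a set of worlds.
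We identify a \emph{model} with the conditional distribution of $\Yh$ given $(Y',Y,Z)$.
An \emph{empirical test} accepts or rejects on the basis of the distribution of $(Y,\Yh,Z)$.
Two random variables appear throughout:
\[ s=\Pr[Z{=}1\mid Y], \qquad q=\Pr[Z{=}1\mid Y',Y]. \]
Relations between random variables are meant almost surely.

\begin{description}
\item[Example 1.] A school predicts mastery of a subject ($Y'$) and audits the predictions against an examination score ($Y$).
The score depends on mastery and on luck, which acts in the same way on both groups.
\item[Example 2.] An employer predicts skill on the job ($Y'$) and audits against the level of training completed ($Y$).
The groups differ in their training.
Skill varies among people with the same training, but its distribution among them does not depend on the group.
\end{description}
WYSIWYG fails in both examples.

\section{Preliminary Definitions}

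\begin{definition}[Disparity]
For a random variable $V$, let $\Dtv(V)$ and $\Dem(V)$ be the total variation and earthmover distances between $V|Z{=}0$ and $V|Z{=}1$.
If $V$ is real and integrable, let
\[ \Delta(V)=\E[V\mid Z{=}1]-\E[V\mid Z{=}0]=\Cov(V,Z)/\tau. \]
\end{definition}
We use both distances in their dual forms:
\begin{equation}\label{eq:dual}
\Dtv(V)=\sup_S\Delta\big(\ind(V\in S)\big), \qquad \Dem(V)=\sup_{\Lip(f)\le1}\Delta\big(f(V)\big).
\end{equation}
Here $S$ ranges over measurable sets and $\Lip(f)$ is the Lipschitz constant of $f$.
The second formula is Kantorovich--Rubinstein duality~\cite[Chapter 5]{villani}.
By truncation, bounded $f$ suffice.

\subsection{Empirical Tests}
\begin{definition}
A model passes the \emph{demographic parity test} if $\Yh\perp Z$, and the \emph{equalized odds test} if $\Yh\perp Z\mid Y$.
\end{definition}

\subsection{Worldviews}
WYSIWYG is the worldview $Y'=Y$.
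It implies each of the next two, which describe Examples 1 and 2, respectively.
\begin{worldview}[Invariant Measurement]
$Y\perp Z\mid Y'$. Equivalently, $q$ is a function of $Y'$.
\end{worldview}
\begin{worldview}[Sufficient Observation]
$Y'\perp Z\mid Y$. Equivalently, $q=s$.
\end{worldview}
Some of our lower bounds require that, among people with the same label, the construct not reveal the group.
\begin{definition}[Overlap]
A world has \emph{overlap} if $\E[q(1-q)\mid Y]\ge c\,s(1-s)$ for some constant $c>0$.
\end{definition}
Overlap holds if $q$ is bounded away from 0 and 1.
It also holds, with $c=1$, under Sufficient Observation.

\section{Construct Criteria}

\subsection{Disparity Amplification}
Let $\ell(u)$ be the distribution of $\Yh$ given $Y'=u$.
The \emph{sensitivity} $\rho$ of a model is the least constant such that $\dtv(\ell(u),\ell(v))\le\rho\,d(u,v)$ for all $u,v$ in some set of probability one.
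If there is none, $\rho=\infty$.
For finite $\rho$, each function $\ell_S(u)=\Pr[\Yh\in S\mid Y'{=}u]$ extends from that set to a bounded $\rho$-Lipschitz function on the whole space, and we use this version.

\begin{definition}[Disparity Amplification]\label{def:amp}
A model has \emph{disparity amplification} if $\rho<\infty$ and
\[ \Dtv(\Yh)>\rho\,\Dem(Y'). \]
\end{definition}
For binary $\Yh$, this is the stronger of the two criteria of Yeom and Tschantz~\cite[Definition 13]{yt}.
For categorical $Y'$ we have $\rho\le1$ and $\Dem(Y')=\Dtv(Y')$.
Hence a model without amplification also meets their basic requirement $\Dtv(\Yh)\le\Dtv(Y')$.

\subsection{Safe and Motivated Tests}
\begin{definition}
A test is \emph{safe} for a class of models in a world if no model of the class that passes it has disparity amplification.
A worldview \emph{motivates} the test for that class if, in each of its worlds, (a) the test is safe and (b) the \emph{construct optimal} model $\Yh=Y'$ passes.
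\end{definition}
Yeom and Tschantz consider the class of all models.
We consider this class and the following one.
\begin{definition}[Error Blindness]
A model is \emph{error-blind} if $\Yh\perp Y\mid Y'$.
\end{definition}
In Example 1, every model is error-blind if its input features are independent of the score given mastery.
Construct optimal models are always error-blind.
Under WYSIWYG all models are, so the restriction loses nothing in the setting of~\cite{yt}.

\subsection{Limitations}
Worldviews and error blindness are assumptions about an unobserved variable, and they must be defended with knowledge of how the label was produced.
Safety is a worst-case property, so an unsafe test may still accept many harmless models.
Our counterexamples may depend on all of $Y'$, $Y$, and $Z$; Section~\ref{sec:finite} treats models that are confined to given features.
All results concern population distributions and a single aspect of discrimination.

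\section{The Worldviews That Motivate Equalized Odds}

We first find the best bound on output disparity that equalized odds provides, and then deduce when the test is safe and when it is motivated.
Table~\ref{tbl:summary} collects these results and their applications.

\begin{table}[ht]
\caption{What equalized odds guarantees. The first row is the result of Yeom and Tschantz. The bounds are on $\Dtv(\Yh)$, and $Y''$ is the imputed construct.}
\label{tbl:summary}
\centering\small
\begin{tabular}{l|l|l|l}
Worldview & Models & Guarantee & \\ \hline
WYSIWYG & all & motivated & \cite{yt}\\ \hline
Any & error-blind & $\rho\,\Dem(Y'')$ & Thm.~\ref{thm:bound}\\
Sufficient and Invariant & all & motivated, and only here & Thm.~\ref{thm:motivate}\\
Sufficient & error-blind & motivated, and only here & Thm.~\ref{thm:motivate}\\
Error at most $\epsilon$ & error-blind & $\rho\,(\Dem(Y')+2\epsilon)$ & Thm.~\ref{thm:eps}\\
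Invariant, categorical & error-blind & safe & Thm.~\ref{thm:cat}\\
Invariant, ordered, single-peaked & error-blind & safe & Thm.~\ref{thm:ordered}\\
Gaussian error & error-blind & always safe iff log-concave & Thm.~\ref{thm:gauss}
\end{tabular}
\end{table}

\subsection{A Sharp Bound on Output Disparity}
\begin{definition}[Imputed Construct]
The \emph{imputed construct} $Y''$ is drawn from the conditional distribution of $Y'$ given $Y$, independently of $(Y',\Yh,Z)$ given $Y$.
\end{definition}
The pair $(Y',Y'')$ is exchangeable, but its two members can have different distributions within a group.
Conditioning on $Y$ shows that, for integrable $f(Y')$,
\begin{equation}\label{eq:impute}
\Cov(f(Y''),Z)=\Cov\big(\E[f(Y')\mid Y],Z\big)=\Cov(f(Y'),s).
\end{equation}
With $I_S=\ind(\Yh\in S)$, define
\[
\eodds=\frac1\tau\sup_S\big|\E\Cov(I_S,Z\mid Y)\big|, \qquad
\etrack=\frac1\tau\sup_S\big|\E\Cov(I_S,s\mid Y')\big|.
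\]
The first quantity is observable and vanishes under equalized odds.
The second vanishes for error-blind models, and it vanishes for all models if $s$ is a function of $Y'$.

\begin{theorem}\label{thm:bound}
In every world, every model with $\rho<\infty$ satisfies
\begin{equation}\label{eq:bound}
\Dtv(\Yh)\le\rho\,\Dem(Y'')+\eodds+\etrack.
\end{equation}
Moreover, if the world has overlap and $0\le B<\Dem(Y'')$, then some binary error-blind model with $\rho<\infty$ passes the equalized odds test and has $\Dtv(\Yh)>\rho B$.
\end{theorem}
For the second part we need a supply of models that pass the test.

\begin{lemma}\label{lem:build}
Suppose that the world has overlap, and let $g$ be a bounded function of $(Y',Y)$.
For all small $t>0$, there is a binary model that passes the equalized odds test and satisfies
\[ \Pr[\Yh{=}1\mid Y',Y]=\tfrac12+tg, \qquad \Cov(\Yh,Z)=t\Cov(g,s). \]
\end{lemma}
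\begin{proof}[Proof of Lemma~\ref{lem:build}]
We have $|\Cov(g,Z\mid Y)|=|\E[g\,(Z-s)\mid Y]|\le2\|g\|_\infty\,s(1-s)$.
By overlap,
\[ \lambda=\frac{\Cov(g,Z\mid Y)}{\E[q(1-q)\mid Y]} \]
is therefore a bounded function of $Y$, where $0/0=0$.
For small $t$, we may define a model by
\[ \Pr[\Yh{=}1\mid Y',Y,Z]=\tfrac12+t\big(g-\lambda\,(Z-q)\big). \]
The first identity follows from $\E[Z-q\mid Y',Y]=0$.
Since $\Cov(Z-q,Z\mid Y)=\E[q(1-q)\mid Y]$, the choice of $\lambda$ gives $\Cov(\Yh,Z\mid Y)=0$.
Uncorrelated binary variables are independent, so the model passes the test.
The law of total covariance then gives $\Cov(\Yh,Z)=\Cov(\Yh,s)=t\Cov(g,s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
We apply the law of total covariance first given $Y$ and then given $Y'$:
\begin{align*}
\Cov(I_S,Z)&=\E\Cov(I_S,Z\mid Y)+\Cov(I_S,s)\\
&=\E\Cov(I_S,Z\mid Y)+\E\Cov(I_S,s\mid Y')+\Cov(\ell_S(Y'),s).
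\end{align*}
By \eqref{eq:impute} and \eqref{eq:dual}, the last term equals $\tau\Delta(\ell_S(Y''))\le\tau\rho\,\Dem(Y'')$.
Dividing by $\tau$ and taking the supremum over $S$ proves \eqref{eq:bound}.

For the second part, choose a bounded 1-Lipschitz $f$ with $\Delta(f(Y''))>B$, and apply Lemma~\ref{lem:build} to $g=f(Y')$.
The resulting model is error-blind and has $\rho\le t$.
By \eqref{eq:impute}, $\Dtv(\Yh)=t\,\Delta(f(Y''))>tB\ge\rho B$.
\end{proof}

Under WYSIWYG we have $Y''=Y'$ and $\etrack=0$, so \eqref{eq:bound} contains the guarantees in Theorems 4 and 13 of~\cite{yt}.
It also requires less of the model.
For binary $\Yh$, the condition $\eodds=0$ is a single equation, while equalized odds imposes one equation for each value of the label.

\subsection{Necessary and Sufficient Conditions}
\begin{theorem}\label{thm:safe}
In a world with overlap, equalized odds is safe for error-blind models if and only if
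\begin{equation}\label{eq:contract}
\Dem(Y'')\le\Dem(Y').
\end{equation}
It is safe for all models if and only if \eqref{eq:contract} holds and $s$ is a function of $Y'$.
Both conditions remain sufficient without overlap.
\end{theorem}
\begin{proof}
Sufficiency follows from \eqref{eq:bound}.
If \eqref{eq:contract} fails, the second part of Theorem~\ref{thm:bound} with $B=\Dem(Y')$ gives an error-blind model that passes the test and amplifies disparity.

If $s$ is not a function of $Y'$, apply Lemma~\ref{lem:build} to $g=s-\E[s\mid Y']$.
As $\E[g\mid Y']=0$, the output is independent of the construct, and $\rho=0$.
However, $\Cov(\Yh,Z)=t\Cov(g,s)=t\,\E[g^2]>0$, so the model amplifies disparity.
\end{proof}

We now add requirement (b), which makes the overlap assumption unnecessary.

\begin{theorem}\label{thm:motivate}
A worldview motivates equalized odds for all models if and only if it implies both Sufficient Observation and Invariant Measurement.
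It motivates equalized odds for error-blind models if and only if it implies Sufficient Observation.
\end{theorem}
\begin{proof}
Fix a world.
The model $\Yh=Y'$ passes the test exactly when $Y'\perp Z\mid Y$, so (b) is equivalent to Sufficient Observation.
Assume that it holds.
Then the world has overlap.
Furthermore, $Y'$ and $Y''$ have the same distribution given $(Y,Z)$, so \eqref{eq:contract} holds with equality.
By Theorem~\ref{thm:safe}, the test is safe for error-blind models, and it is safe for all models exactly when $s$ is a function of $Y'$.
Because $s=q$, this last condition is Invariant Measurement.
\end{proof}

For all models, then, label and construct need agree only in what they say about the group.
For instance, we may have $Y'=(T,U)$ and $Y=(T,V)$ with $(U,V)\perp Z\mid T$, however much $U$ and $V$ differ.
For error-blind models, the theorem covers Example 2 with any amount of variation in skill.

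\subsection{Models with Given Features}\label{sec:finite}
When all variables have finite support, safety can be characterized for any set of features, with neither overlap nor error blindness.
Let $X$ be jointly distributed with $(Y',Y,Z)$, and say that a model \emph{reads $X$} if $\Yh\perp(Y',Y,Z)\mid X$.
Taking $X=(Y',Y,Z)$ gives all models.

\begin{theorem}\label{thm:finite}
Let $X$, $Y'$, and $Y$ have finite support.
Equalized odds is safe for the models that read $X$ if and only if there are real functions $g$ and $\lambda$ such that
\begin{gather}
\E\big[Z-g(Y')-\lambda(Y)(Z-s)\bigm| X\big]=0, \label{eq:cert1}\\
\Cov(f(Y'),g(Y'))\le\tau\,\Dem(Y')\Lip(f)\quad\text{for all }f. \label{eq:cert2}
\end{gather}
\end{theorem}
\begin{proof}
Suppose that $g$ and $\lambda$ exist, and let a model read $X$ and pass the test.
Then $I_S$ is uncorrelated with the variable inside \eqref{eq:cert1}.
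By equalized odds it is also uncorrelated with $\lambda(Y)(Z-s)$.
Hence $\Cov(I_S,Z)=\Cov(\ell_S(Y'),g(Y'))\le\tau\rho\,\Dem(Y')$.

Conversely, suppose that the test is safe.
Let $\mathcal V$ be the space of functions $\phi$ with $\E[\phi(X)(Z-s)\mid Y]=0$, and put $T\phi(u)=\E[\phi(X)\mid Y'{=}u]$.
For $\phi\in\mathcal V$ and small $t>0$, the binary model with $\Pr[\Yh{=}1\mid X]=\frac12+t\phi(X)$ passes the test.
Safety gives
\[ |\Cov(\phi(X),Z)|\le\tau\,\Dem(Y')\Lip(T\phi). \]
Thus $T\phi\mapsto\Cov(\phi(X),Z)$ is a well-defined linear functional on $T\mathcal V$.
By the Hahn--Banach theorem, it extends with the same bound to all functions on the support of $Y'$.
The extension vanishes on constants, so it has the form $f\mapsto\Cov(f(Y'),g(Y'))$.
This $g$ satisfies \eqref{eq:cert2}, and we shift it so that $\E[g(Y')]=\E[Z]$.
Then $\E[Z-g(Y')\mid X]$ is orthogonal to $\mathcal V$ in $L^2(X)$.
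But $\mathcal V$ is the orthogonal complement of the space of functions $\E[\lambda(Y)(Z-s)\mid X]$, so \eqref{eq:cert1} holds for some $\lambda$.
\end{proof}

\section{Noisy Worldviews}

Sufficient Observation typically fails in Example 1, so equalized odds rejects the perfect predictor there.
An auditor may still want to know that the models it accepts do not amplify disparity.
In this section we study this question by estimating $\Dem(Y'')$.
By \eqref{eq:bound}, each upper bound for error-blind models extends to those that fail the test, with $\eodds$ added.

\subsection{Bounded Error}
We begin with error that is small but may be biased against a group in any way.

\begin{theorem}\label{thm:eps}
Let $Y$ and $Y'$ lie in the same metric space, with $d(Y,Y')\le\epsilon$.
Every error-blind model with $\rho<\infty$ that passes the equalized odds test satisfies
\[ \Dtv(\Yh)\le\rho\,\big(\Dem(Y')+2\epsilon\big), \]
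and the constant 2 cannot be lowered.
If $s$ is an $L$-Lipschitz function of $Y$, the bound holds without error blindness once $L\epsilon/(2\tau)$ is added.
\end{theorem}
\begin{proof}
Let $f$ be bounded and 1-Lipschitz.
By \eqref{eq:impute} and the law of total covariance,
\[
\Cov(f(Y'),Z)-\Cov(f(Y''),Z)
=\E\Big[s(1-s)\big(\E[f(Y')\mid Y,Z{=}1]-\E[f(Y')\mid Y,Z{=}0]\big)\Big].
\]
Both inner expectations are within $\epsilon$ of $f(Y)$, and $\E[s(1-s)]\le\tau$.
Hence $\Dem(Y'')\le\Dem(Y')+2\epsilon$, and \eqref{eq:bound} gives the first bound.
If $s$ is $L$-Lipschitz, then given $Y'$ it ranges over an interval of length at most $2L\epsilon$.
By Cauchy--Schwarz, $|\Cov(I_S,s\mid Y')|\le L\epsilon/2$, which gives the last claim.

For sharpness, we scale so that $\epsilon=1$.
Let $Z$ be a fair coin, and let $W\in\{-1,1\}$ equal $2Z-1$ with probability $1-\eta$, where $0<\eta<\frac12$.
Let $Y'$ be uniform on $\{2,4,\dots,2n\}$ and independent of $(Z,W)$, and put $Y=Y'+W$.
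Then $\Dem(Y')=0$, and overlap holds because $q\in\{\eta,1-\eta\}$.
We have $\E[Y'\mid Y]=Y$, except at the extreme labels $1$ and $2n+1$, where the values are $2$ and $2n$.
Therefore $\Dem(Y'')\ge\Delta(Y'')=2(1-2\eta)(1-1/n)$.
This approaches 2, and the second part of Theorem~\ref{thm:bound} applies.
\end{proof}

\subsection{Categorical Constructs}
In the rest of the section the error may be large, but it treats the groups alike.
For categorical constructs, nothing more is needed.

\begin{theorem}\label{thm:cat}
Assume Invariant Measurement with a categorical construct, and let $\eta=\max_{u,v}\dtv(Y|Y'{=}u,\,Y|Y'{=}v)\le1$.
A model that passes the equalized odds test satisfies $\Dtv(\Yh)\le\eta\,\Dtv(Y')$.
If it is error-blind, it satisfies $\Dtv(\Yh)\le\eta\rho\,\Dtv(Y')$.
\end{theorem}
\begin{proof}
Applying one Markov kernel to two distributions multiplies their total variation distance by at most the largest such distance between two rows of the kernel~\cite{dobrushin}.
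The kernel from $Y'$ to $Y$ is common to the groups, so $\Dtv(Y)\le\eta\,\Dtv(Y')$.
The kernels from $Y$ to $\Yh$ and from $Y$ to $Y''$ are also common to the groups, so $\Dtv(\Yh)$ and $\Dtv(Y'')$ are at most $\Dtv(Y)$.
The second claim now follows from \eqref{eq:bound}.
\end{proof}

\subsection{Ordered Groups}\label{sec:ordered}
Theorem~\ref{thm:cat} does not carry over to numerical constructs.
To see this, let $Y'$ take the values $0,1,R$ with probabilities $t,t,1-2t$, where $(1-2t)/t=e^{(R^2-R)/2}$.
Let $\Pr[Z{=}1\mid Y']$ be $\frac14,\frac34,\frac12$ at these values, and let $Y=Y'+G$ for an independent standard Gaussian $G$.
Then $\Delta(f(Y'))=t(f(1)-f(0))$ for every $f$, so $\Dem(Y')=t$.
Given $Y=y$, the odds of $Y'=R$ are $e^{R(y-1/2)}/(1+e^{y-1/2})$.
Thus $\Pr[Y''{=}R\mid Y'{=}u]\to\Pr[u+G>\frac12]$ for $u\in\{0,1\}$ as $R\to\infty$.
Using $f(u)=\max(u-1,0)$ in \eqref{eq:dual}, we get
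\[ \Dem(Y'')/\Dem(Y')\ge(R-1)\big(\Pr[|G|<\tfrac12]-o(1)\big). \]
By Theorem~\ref{thm:bound}, error-blind models that pass the test can amplify disparity by an arbitrarily large factor.

Group 1 stochastically dominates group 0 in this example.
A stronger ordering, the monotone likelihood ratio, restores safety for a wide class of errors.
Suppose that $Y$ given $Y'=u$ has a jointly measurable density $k_u(y)$ with respect to a $\sigma$-finite measure $\nu$.
We call the error \emph{single-peaked} if $k_v(y)\ge\min(k_u(y),k_w(y))$ for all $y$ and all $u<v<w$.
This covers additive noise with any unimodal density, including skewed and heavy-tailed ones.
It also covers rounding, and binary labels whose probability is monotone in the construct.

\begin{theorem}\label{thm:ordered}
Assume Invariant Measurement with a real construct and single-peaked error.
If $\Pr[Z{=}1\mid Y'{=}u]$ is monotone in $u$, then equalized odds is safe for error-blind models.
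\end{theorem}
\begin{proof}
We first claim that, for nondecreasing $f$ and $g$ with $f(Y')$ integrable and $g$ bounded,
\begin{equation}\label{eq:mono}
|\Cov(f(Y''),g(Y'))|\le\Cov(f(Y'),g(Y')).
\end{equation}
Hoeffding's identity~\cite{lehmann} states that $\Cov(V,W)=\iint\Cov(\ind(V>a),\ind(W>b))\,da\,db$.
It thus suffices to treat indicators of upper half-lines.
Two such sets are nested, so by exchangeability we may take $f=\ind_U$ and $g=1-\ind_A$, where the lower half-line $A$ is disjoint from the upper half-line $U$.
Let $p_A$ and $p_U$ be their probabilities, which we may assume to be positive.
Then \eqref{eq:mono} reads
\[ \big|p_Ap_U-\Pr[Y'\in A,\,Y''\in U]\big|\le p_Ap_U. \]
Let $k$ be the density of $Y$, and let $k_A$ and $k_U$ be its densities given $Y'\in A$ and $Y'\in U$.
For $v$ between the two half-lines,
\[ k_v\ge\min\Big(\sup_{u\in A}k_u,\ \sup_{w\in U}k_w\Big)\ge\min(k_A,k_U). \]
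Since $k$ is a mixture of $k_A$, $k_U$, and these $k_v$, we have $k\ge\min(k_A,k_U)$.
Hence
\[ \Pr[Y'\in A,\,Y''\in U]=p_Ap_U\int_{k>0}\frac{k_Ak_U}{k}\,d\nu\le p_Ap_U\int\max(k_A,k_U)\,d\nu\le2p_Ap_U, \]
which proves the claim.

Now let $g(u)=\Pr[Z{=}1\mid Y'{=}u]$, naming the groups so that $g$ is nondecreasing.
Any 1-Lipschitz $f$ equals $f_+-f_-$, where the functions $f_\pm(u)=(u\pm f(u))/2$ are nondecreasing and sum to $u$.
Invariant Measurement gives $Y''\perp Z\mid Y'$, so \eqref{eq:mono} yields
\[ \tau\Delta(f(Y''))=\Cov(f(Y''),g(Y'))\le\Cov(Y',g(Y'))=\tau\Delta(Y')\le\tau\Dem(Y'). \]
This proves \eqref{eq:contract}.
\end{proof}

\subsection{Gaussian Error and Arbitrary Groups}
We next drop all assumptions on how the groups differ, and we allow the construct to be a vector.
Only its distribution in the whole population is restricted.

\begin{theorem}\label{thm:gauss}
Let $p$ be a positive continuous density on Euclidean $\R^n$ with a finite first moment, and let $a\in\R$.
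Consider all worlds in which $Y'$ has density $p$ and $Y=Y'+\sigma G$, where $G$ is a standard Gaussian vector independent of $(Y',Z)$, $\sigma>0$, and $1+a\sigma^2>0$.
The following are equivalent.
\begin{enumerate}
\item[(i)] The function $\log p(u)+a|u|^2/2$ is concave.
\item[(ii)] In each of these worlds, every error-blind model with $\rho<\infty$ that passes the equalized odds test satisfies $\Dtv(\Yh)\le\rho\,\Dem(Y')/(1+a\sigma^2)$.
\end{enumerate}
In particular, the test is safe for error-blind models for all groups and noise levels if and only if $p$ is log-concave.
\end{theorem}
\begin{proof}
Write $\gamma=1/(1+a\sigma^2)$, and assume (i).
The Brascamp--Lieb inequality~\cite{brascamp} implies that, under a density $e^{-W}$ with $W(u)-\mu|u|^2/2$ convex and $\mu>0$, every 1-Lipschitz function has variance at most $1/\mu$.
The density of $Y'$ given $Y=y$ has this form with $1/\mu=\gamma\sigma^2$.
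For a bounded 1-Lipschitz $f$, let $h(y)=\E[f(Y')\mid Y{=}y]$.
Differentiating along a unit vector $e$ and applying Cauchy--Schwarz, we get
\[ |\partial_eh(y)|=\sigma^{-2}\big|\Cov\big(f(Y'),\langle e,Y'\rangle\mid Y{=}y\big)\big|\le\gamma. \]
Thus $\bar h(u)=\E[h(u+\sigma G)]$ is $\gamma$-Lipschitz, and $\Delta(f(Y''))=\Delta(\bar h(Y'))\le\gamma\Dem(Y')$.
Now \eqref{eq:bound} gives (ii).

Conversely, assume (ii).
By the second part of Theorem~\ref{thm:bound}, $\Dem(Y'')\le\gamma\Dem(Y')$ in each of these worlds that has overlap.
Fix $\sigma\le1$ with $1+a\sigma^2>0$, and let $p_\sigma$ be the density of $Y$.
The inequalities
\[ \Pr[|Y'|\le1]\,e^{-(|y|+1)^2/(2\sigma^2)}\le(2\pi\sigma^2)^{n/2}p_\sigma(y)\le1 \]
show that, for a constant $C$ depending only on $p$ and $n$,
\begin{equation}\label{eq:growth}
|\log p_\sigma(y)|\le C\sigma^{-2}(1+|y|^2).
\end{equation}
The function $\log p_\sigma(y)+|y|^2/(2\sigma^2)$ is the logarithm of a Laplace transform, so it is smooth and convex.
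It grows at most quadratically, so its gradient grows at most linearly.
We may therefore differentiate $\phi_\sigma(u)=\E[\log p_\sigma(u+\sigma G)]$ under the expectation, and its gradient is continuous.
Differentiating $p_\sigma$ gives Tweedie's formula $\E[Y'\mid Y{=}y]=y+\sigma^2\nabla\log p_\sigma(y)$, and hence
\[ m(u):=\E[Y''\mid Y'{=}u]=u+\sigma^2\nabla\phi_\sigma(u). \]

We now choose groups that differ only near two points $u_0\ne u_1$.
Let $A_0$ and $A_1$ be disjoint balls of radius $r$ around these points, and set
\[ \Pr[Z{=}1\mid Y'{=}u]=\frac12+t\left(\frac{\ind(u\in A_1)}{\Pr[Y'\in A_1]}-\frac{\ind(u\in A_0)}{\Pr[Y'\in A_0]}\right), \]
with $t>0$ so small that this lies in $[\frac14,\frac34]$.
The world has overlap, and
\[ \Delta(f(Y'))=4t\big(\E[f(Y')\mid Y'\in A_1]-\E[f(Y')\mid Y'\in A_0]\big). \]
In particular, $\Dem(Y')\le4t(|u_1-u_0|+2r)$.
With $e=(u_1-u_0)/|u_1-u_0|$, we also have
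\[ \Delta(\langle e,m(Y')\rangle)=\Delta(\langle e,Y''\rangle)\le\Dem(Y'')\le\gamma\Dem(Y'). \]
Dividing by $4t$ and letting $r\to0$ gives $\langle e,m(u_1)-m(u_0)\rangle\le\gamma|u_1-u_0|$, that is,
\[ \langle u_1-u_0,\nabla\phi_\sigma(u_1)-\nabla\phi_\sigma(u_0)\rangle\le-a\gamma\,|u_1-u_0|^2. \]
As $u_0$ and $u_1$ were arbitrary, $\phi_\sigma(u)+a\gamma|u|^2/2$ is concave.

It remains to let $\sigma\to0$ with $u$ fixed.
Since $p$ is a positive continuous density, $\log p_\sigma\to\log p$ uniformly on the unit ball around $u$.
By \eqref{eq:growth}, the event $|\sigma G|>1$ contributes $O\big(\sigma^{-2}\,\E[(1+|G|^2)\ind(|G|>1/\sigma)]\big)=o(1)$ to $\phi_\sigma(u)$.
Therefore $\phi_\sigma(u)\to\log p(u)$, while $\gamma\to1$.
A pointwise limit of concave functions is concave, which proves (i).
\end{proof}

\section{Hybrid Worldviews}

Yeom and Tschantz propose the following worldview for numerical data and leave open whether a test corresponds to it~\cite[Section 9]{yt}.
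\begin{worldview}[$\alpha$-Hybrid]
For a given $\alpha\in[0,1]$, $Y'$ and $Y$ are real and integrable, and $\Dem(Y')=\alpha\Dem(Y)$.
\end{worldview}
The obstacle that they identify is that $\rho$ is not observable.
We show that no test can overcome it.

\begin{theorem}\label{thm:nohybrid}
A test that is safe for all models throughout the $\alpha$-Hybrid worldview accepts only models with demographic parity.
Moreover, if $\alpha>0$, this worldview motivates no test, even for error-blind models and even if Invariant Measurement is also assumed.
\end{theorem}
\begin{proof}
Take any distribution of $(Y,\Yh,Z)$ with integrable $Y$ and $\Dtv(\Yh)>0$, and put $\delta=\alpha\Dem(Y)$.
We exhibit a construct with $\Dem(Y')=\delta$ under which the model amplifies disparity.
If $\delta=0$, a constant works.
Otherwise, obtain $W$ by flipping $Z$ with probability $\frac14$, independently of everything else, and let $Y'=2\delta W$.
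Then $\Dem(Y')=\delta$.
Both $\ell(0)$ and $\ell(2\delta)$ are mixtures of $\Yh|Z{=}0$ and $\Yh|Z{=}1$, so $\rho\le\Dtv(\Yh)/(2\delta)$.
Thus $\rho\,\Dem(Y')\le\Dtv(\Yh)/2$, and a safe test must reject.

For the second statement, let $Y'\in\{0,1\}$ have disparity $D=\Dem(Y')>0$.
Obtain $W$ by independently flipping $Y'$ with probability $\frac14$, and let $Y=2W/\alpha$.
This world is $\alpha$-Hybrid, so a motivated test accepts the distribution of $(Y,\Yh,Z)$ with $\Yh=Y'$.
Now keep $(Y,\Yh,Z)$ but take $2W$ as the construct.
Its disparity is again $D$, so the second world is $\alpha$-Hybrid too.
Both worlds satisfy Invariant Measurement, and the model is error-blind in both.
In the second, however, $\rho\le\frac12$ and $\Dtv(\Yh)=D$, so the accepted model amplifies disparity.
\end{proof}

The second statement also explains why the previous section established only safety.
If the amount of noise is unknown, no test at all can satisfy both (a) and (b) under Invariant Measurement.
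We now show that, for binary outputs and a classical error model, knowing the variance of the noise is enough.

\begin{worldview}[$(\alpha,\sigma)$-Hybrid]
The $\alpha$-Hybrid worldview holds, $0<\Var(Y')<\infty$, and group 1 stochastically dominates group 0 in both $Y'$ and $Y$.
In addition, $Y=Y'+bZ+N$, where $b$ is an unknown constant and the noise $N$ has variance $\sigma^2$ and is uncorrelated with $Y'$ and with $Z$.
\end{worldview}

\begin{definition}[$(\alpha,\sigma)$-Disparity Test]
Let $Y_\alpha=Y-(1-\alpha)\Dem(Y)\,Z$.
A binary model passes the \emph{$(\alpha,\sigma)$-disparity test} if
\[ \Dtv(\Yh)\le|\beta|\cdot\alpha\Dem(Y), \qquad\text{where}\quad \beta=\frac{\Cov(\Yh,Y_\alpha)}{\Var(Y_\alpha)-\sigma^2}. \]
\end{definition}
This is the inequality suggested by Yeom and Tschantz, with an observable slope in place of $\rho$.
The slope uses Spearman's correction for attenuation~\cite{spearman}.
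At $\alpha=0$ the test is demographic parity.
At $\alpha=1$ and $\sigma=0$, it relaxes Darlington's condition that $\Yh$ and $Z$ have zero partial correlation given $Y$~\cite{darlington}.

\begin{theorem}\label{thm:hybrid}
Assume the $(\alpha,\sigma)$-Hybrid worldview, and consider binary models that are uncorrelated with $N$.
Such a model has no disparity amplification if it passes the $(\alpha,\sigma)$-disparity test, and the converse holds when $\Pr[\Yh{=}1\mid Y']$ is affine in $Y'$.
Moreover, every binary construct optimal model passes the test.
\end{theorem}
\begin{proof}
If group 1 stochastically dominates group 0 in $V$, then $\Dem(V)=\Delta(V)$.
Indeed, $u-f(u)$ is nondecreasing for every 1-Lipschitz $f$, so $\Delta(f(V))\le\Delta(V)$.
Since $\Delta(N)=0$, we get $b=\Delta(Y)-\Delta(Y')=(1-\alpha)\Dem(Y)$, and so $Y_\alpha=Y'+N$.
Writing $f(u)=\Pr[\Yh{=}1\mid Y'{=}u]$, we conclude that $\beta=\Cov(f(Y'),Y')/\Var(Y')$.
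For independent copies $U_1,U_2$ of $Y'$,
\[ |\Cov(f(Y'),Y')|=\tfrac12\big|\E[(f(U_1)-f(U_2))(U_1-U_2)]\big|\le\rho\Var(Y'). \]
Hence $|\beta|\le\rho$, with equality if $f$ is affine.
Because $\alpha\Dem(Y)=\Dem(Y')$, the first two claims follow.
A binary construct optimal model is uncorrelated with $N$ and has $\beta=1$ and $\Dtv(\Yh)=\Dem(Y')$, so it passes.
\end{proof}
Underestimating $\sigma$ only lowers $|\beta|$.
The test therefore stays safe when it is run with a lower bound on the noise, including zero.

\section{Conclusion}

We characterized the worldviews that motivate equalized odds, turning the theorem of Yeom and Tschantz into an equivalence.
For error-blind models, the test limits output disparity in terms of the construct as imputed from the label.
This is enough to prevent amplification under many kinds of measurement error, although error that treats both groups alike is not always harmless.
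We also showed that the numerical $\alpha$-Hybrid worldview is too weak to motivate a test when $\alpha>0$, and we gave a refinement that supports one for binary outputs.

For the employer of Example 2, equalized odds remains fully motivated as long as the model is error-blind.
The school of Example 1 can rely on the test to exclude amplification under the conditions of Theorem~\ref{thm:cat}, \ref{thm:ordered}, or~\ref{thm:gauss}.
If it also wants a test that accepts a perfect predictor, it must learn more about its examination, such as how reliable the scores are.

\end{document}
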